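\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Wc}{\mathcal W}
\newcommand{\Vc}{\mathcal V}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Tc}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\newcommand{\tx}{\tilde x}

\title{A Two-Thirds Law for Feature Learning in Deep ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much of a dataset a deep ReLU network must spend on learning its features. Suppose that the gates of the network are learned from $n$ out of $m$ examples and are then frozen while the weights are refitted. In noisy regression with a target that the network can represent, we prove that this achieves an excess risk of order $d/m+(d/n)^{3/2}$ in input dimension $d$. The result covers every architecture with ReLU units and max pooling and every such target, with no identifiability assumption. For Gaussian inputs and every nonlinear target of unknown orientation, the rate is optimal among all methods that learn polynomially many features from the first $n$ examples. Hence about $d^{1/3}m^{2/3}$ examples are necessary and sufficient for feature learning to match end-to-end training. We also compute the exact asymptotic price of freezing, and discuss limitations and open problems.
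\end{abstract}

\section{Introduction}

A network with ReLU units and max pooling learns two things at once. Its \textit{gates} decide which paths through the network are active on an input, and its \textit{weights} decide what each active path contributes. With the gates held fixed, the network is a linear model in the weights of its paths. The gates are therefore the learned features of the network, and their dependence on the training data is what separates its analysis from that of a linear model.

\citet{kkb} removed this dependence with a \textit{two-phase} procedure: train the network on a fraction $\alpha$ of the data, freeze the gates, and continue to train the weights. They found that a small $\alpha$ already gave competitive accuracy, and conjectured that the dependence of the gates on the data does limited harm. Their theorems bound the generalization gap of the frozen model. They leave open whether the frozen model is any good, and thus how small $\alpha$ may be. Later experiments showed that learned gates carry most of the advantage of a trained network \citep{ls}, and that a kernel extracted after training \citep{long} keeps improving with the amount of data used to learn it \citep{vyas}. So features can be learned from a small part of the data, yet no fixed amount seems to be enough.

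We show that both observations hold in well-specified regression, and that the transition occurs at $\alpha m\approx m^{2/3}$. Section~\ref{sec:lower} states the problem for arbitrary feature learners and proves a lower bound that applies to every nonlinear ReLU target. Section~\ref{sec:direct} proves that frozen gates attain it. The main step is a deterministic inequality: if a network has small excess risk $\varepsilon$ and no more linear pieces than the target, then its gates support a model of excess risk $O(\varepsilon^{3/2})$. The network may have any depth, and its weights need not be close to any weights that represent the target. Section~\ref{sec:exact} then gives the limiting law of the risk. Above the transition, two-phase and end-to-end training return the same function to first order. Below it, the ratio of their excess risks diverges.

\section{Background}\label{sec:background}

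Let $x\in\RR^d$, $d\ge2$, be an input and let $y=f^*(x)+\xi$, where $\xi\sim\mathcal N(0,\tau^2)$ is independent of $x$ and $\tau>0$. We assume that $x$ has a log-concave density $p$ with mean zero and identity covariance. Examples are the standard Gaussian and the standardized uniform distribution on a convex body. Let $\Omega$ be the interior of the support. The dataset $S$ consists of $m$ independent examples, and $S_n$ denotes the first $n$. Let $\mathcal R[f]$ and $\mathcal R_S[f]$ be the expected and empirical risks under squared loss. The \textit{excess risk} is
$$
\Ec[f]=\mathcal R[f]-\mathcal R[f^*]=\|f-f^*\|^2 .
$$
Here $\|\cdot\|$ is the $L^2$ norm under the input distribution, and $|\cdot|$ denotes the Euclidean norm. For $a\in\RR^{d+1}$, let $\ell_a(x)=a^\top\tx$ with $\tx=(x,1)$, so that $\|\ell_a\|=|a|$. Three lines of work are close to our question.

The \textit{fixed-feature} approach studies the case $n=0$. Features chosen without labels are poor approximators in high dimension \citep{barron}, even for a single ReLU \citep{ys,kms}; see \citet{barzilai} for a recent distribution-free separation. Networks with fixed gates are analyzed by \citet{fiat} and \citet{lippl}. These results do not say how quickly the disadvantage disappears as $n$ grows. Our lower bound combines the dimension-counting idea of this literature with Fano's method.

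The \textit{layer-wise} approach trains the first layer of a shallow network and then fits the output layer, often on a second batch \citep{damian,ba,bietti,dandi}. It proves that particular gradient methods beat fixed kernels. We instead ask for the least size of the first batch, over all methods and at every depth, at which nothing is lost against end-to-end training.

The \textit{refitting} approach improves a rough estimate by solving a linearized problem. For Le Cam's one-step estimator in a smooth parametric model, the error of the initial estimate enters quadratically \citep[Section 5.7]{vdv}, which corresponds to a pilot sample of size $m^{1/2}$. Asymptotics for identified piecewise regression go back to \citet{feder}. Alternating between a partition and a linear fit has been analyzed for ReLU networks \citep{jh}, max-affine regression \citep{ghosh19} and mixed linear regression \citep{ghosh20}. The fact that a kink displaced by $\delta$ costs $\delta^3$ in squared error is familiar from the last two works and from the study of a single neuron \citep{xudu}. These analyses concern specific models and are carried out in terms of distances to true parameters. For a general deep network, a small risk need not imply that any such distance is small. To our knowledge, neither the upper nor the lower half of the two-thirds law was known.

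\section{How much data do features need?}\label{sec:lower}

A \textit{two-stage learner} with $n$ feature examples and $D$ features first selects a linear space $V\subset L^2$ of dimension at most $D$. For this it may use $S_n$, all $m$ inputs, any further unlabeled inputs, and random seeds. It then uses the whole of $S$, in any manner, to output an element of $V$. This covers frozen gates in a network with at most $D$ paths, retraining of the last layer, and training of a linearized network. It also covers kernel methods with any learned kernel, even of infinite rank, since their output lies in the span of $m$ kernel sections.

\vspace{6pt}
\noindent\textbf{Problem 1.} Find the least $n$ for which a two-stage learner can match the excess risk of unrestricted learning from $m$ examples, and decide whether frozen gates attain it.
\vspace{6pt}

We begin with the lower bound. Let $\varphi:\RR^{d_0}\to\RR$ be continuous and piecewise affine with finitely many pieces. The learner may know $\varphi$, but not its orientation in the input space. Thus the target belongs to
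$$
\Tc_\varphi=\{x\mapsto\varphi(Qx):\ Q\in\RR^{d_0\times d},\ QQ^\top=I\}.
$$
Complete proofs of all results are given in the appendix.

\begin{theorem}\label{thm:lower}
Let $x\sim\mathcal N(0,I_d)$, let $\varphi$ not be affine, and let $K\ge1$. There are $c,C>0$, depending only on $\varphi$ and $K$, such that the following holds whenever $d\ge C$ and $m\ge n\ge C\tau^2d$.
\begin{enumerate}[label=(\roman*)]
\item Every learner has a target in $\Tc_\varphi$ on which its excess risk is at least $c\,\tau^2d/m$ with probability at least $3/4$.
\item Every two-stage learner with $n$ feature examples and $D\le d^K$ features has a target in $\Tc_\varphi$ on which its excess risk is at least $c\,(\tau^2d/n)^{3/2}$ with probability at least $3/4$.
\end{enumerate}
\end{theorem}

\noindent\textit{Proof idea.} After $n$ examples, the normal to a kink of the target remains uncertain by an angle $\omega\approx\tau\sqrt{d/n}$. In a slab of width $\omega$ around the kink, the competing targets differ by order $\omega$. A constant fraction of this difference has high Hermite degree, and polynomially many features cannot capture it for most of the competitors. \hfill$\square$

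\vspace{6pt}
In particular, polynomially more width cannot substitute for data in the first stage, beyond a constant factor.

\section{Direct analyses of frozen gates}\label{sec:direct}

This section shows that the gates of the network itself are optimal features. Section~\ref{sec:det} makes no assumption on how the gates were obtained. Sections~\ref{sec:prob} and~\ref{sec:exact} consider gates learned from a random dataset.

\subsection{Model description via paths and pieces}

\paragraph{Paths.} Consider any directed acyclic graph of weighted sums, ReLU units and max-pooling units with one output. Biases are weights on the constant coordinate of $\tx$. The weights $w$ range over an arbitrary set $\Wc$, so sharing, sparsity and norm constraints are allowed. Following \citet{kkb}, write the network and its frozen-gate models as
$$
f_w(x)=[\bar x\circ\bar\sigma(x,w)]^\top\bar w,
\qquad
f_{w,v}(x)=[\bar x\circ\bar\sigma(x,w)]^\top v,\quad v\in\Vc .
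$$
These vectors have one entry per path: $\bar x$ is the input of the path, $\bar\sigma$ indicates whether it is active, and $\bar w$ is the product of its weights. Ties in a gate are broken by a fixed rule. The set $\Vc$ is any set containing $\{\bar w:w\in\Wc\}$. The two standard choices are this set itself (retraining the original weights) and the whole space (free path weights).

A \textit{configuration} $s$ lists the states of all gates. There are finitely many, say $N_0$. For each $s$ there is a matrix $A_s$, determined by the graph, such that $f_{w,v}(x)=\ell_{A_sv}(x)$ whenever $x$ has configuration $s$ under $w$.

\paragraph{Pieces.} A \textit{piece} of $f=f_w$ is a vector $a$ whose \textit{region} $\{x\in\Omega:f(x)=\ell_a(x)\}$ has positive probability. Let $N(f)\le N_0$ be the number of pieces. The regions overlap in null sets. They cover $\Omega$, because their union is closed in $\Omega$ and has full measure. Let $\Gc_w$ be the set of frozen-gate models $f_{w,v}$ that are affine, almost everywhere, on each region of $f_w$. This is a linear constraint on $v$.

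A \textit{formula} in $k$ arguments is an expression $\Lambda_a=\max_{J\in\mathcal J}\min_{j\in J}\ell_{a_j}$, where $\mathcal J$ is a nonempty family of nonempty subsets of $\{1,\dots,k\}$. On $\Omega$, every network equals a formula in its pieces (Lemma~\ref{lem:maxmin}).

\paragraph{The target.} From now on $f^*=f_{w^*}$ for some $w^*\in\Wc$. Let $a^*=(a_1^*,\dots,a_N^*)$ be its pieces, with $N\ge2$, and let $R_1^*,\dots,R_N^*$ be their regions. Call a formula in $N$ arguments \textit{valid} if $\Lambda_{a^*}=f^*$ on $\Omega$. Define
$$
\mu=\min_i\PP(R_i^*),\qquad
\kappa=\min_{i\ne j}|a_i^*-a_j^*|,\qquad
\theta=\min_{\Lambda\text{ not valid}}\EE|\Lambda_{a^*}-f^*| .
$$
These numbers are positive for every target, and they do not depend on the architecture.

\subsection{A deterministic inequality for every target}\label{sec:det}

Suppose that $f_w$ has exactly $N$ pieces $a=(a_1,\dots,a_N)$, listed in any order, with regions $R_1,\dots,R_N$. For $b=(b_1,\dots,b_N)$, put
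$$
g_b=\sum_{i=1}^N\one_{R_i}\,\ell_{b_i}.
$$
Thus $g_{a^*}$ has the correct pieces on the regions of the learned network. Call $\gamma\in(0,\infty]$ a \textit{repair radius} if, for every such $w$ and every ordering with $|a-a^*|<\gamma$, the function $g_{a^*}$ is a limit of elements of $\Gc_w$. We say that the input layer is \textit{dense} if $x$ enters the network only through a fixed number of sums $u^\top x$ with unconstrained $u\in\RR^d$.

\begin{proposition}\label{prop:repair}
Every architecture has a positive repair radius at every target. Moreover:
\begin{enumerate}[label=(\roman*)]
\item For Gaussian inputs, a dense input layer, and either standard choice of $\Vc$, one radius works for all $d$ and all targets in $\Tc_\varphi$.
\item For one fully connected hidden ReLU layer with unconstrained weights and biases, one radius works for all widths.
\item Suppose that all hidden units are ReLUs, each hidden unit and the output read $\tx$ and all earlier units, and the path weights are free. Then $\gamma=\infty$ works for every number of units.
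\end{enumerate}
\end{proposition}

\begin{theorem}\label{thm:freeze}
There are universal constants $c,C>0$ with the following property. Let $\gamma$ be a repair radius and $\delta_0=c\,\mu^{3/2}N^{-2}\min\{\kappa,\theta,\gamma\}$. Then every $w\in\Wc$ with $N(f_w)\le N$ and $\Ec[f_w]\le\delta_0^2$ satisfies
$$
\inf_{g\in\Gc_w}\Ec[g]\ \le\ \frac{C\,N^{15/2}}{\mu^{9/2}\,\kappa}\ \Ec[f_w]^{3/2}.
$$
\end{theorem}

\noindent\textit{Proof idea.} Let $\delta=\|f_w-f^*\|$. Each piece of the target is within $O(\delta)$ of a piece of $f_w$, and $f_w$ has no pieces to spare. We then use finiteness twice. There are finitely many formulas, so the formula of $f_w$ must be valid. There are finitely many ways of assigning configurations to pieces, so the frozen gates can produce $g_{a^*}$. Finally, $g_{a^*}$ differs from $f^*$ by $O(\delta)$ on a set of probability $O(\delta)$. \hfill$\square$

\vspace{6pt}
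The constant in Theorem~\ref{thm:freeze} involves neither the input dimension nor the depth, width or weights of the learned network. The argument never compares $w$ with $w^*$, so symmetries and singularities of the parameterization play no role.

\begin{remark}\label{rem:pieces}
The condition $N(f_w)\le N$ is needed, but it is generically automatic and can always be enforced.
\begin{enumerate}[label=(\roman*)]
\item For Gaussian inputs, take $f^*=(x_1)_+$ and $f_w=\frac12(x_1-h)_++\frac12(x_1+h)_+$ with $h\to0$. Then $\Ec[f_w]$ has order $h^3$. Every frozen-gate model is affine on $|x_1|<h$, so its excess risk also has order at least $h^3$.
\item Give $\{f_w:w\in\Wc\}$ the $L^2$ topology. The function $N(\cdot)$ is bounded, and it is lower semicontinuous by \eqref{eq:match} below. Any nonempty open set contains a point that maximizes $N(\cdot)$ over that set, and $N(\cdot)$ is constant near such a point. Hence, for an open dense set of targets, the condition follows from the smallness of $\Ec[f_w]$.
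\item Let $f$ be any predictor with $\Ec[f]\le\varepsilon\le\delta_0^2/4$, for example a very wide network trained by gradient descent. Among the networks with $\|f_w-f\|^2\le\varepsilon$, choose one with the fewest pieces. This uses no labels. Since $f^*$ is a candidate, $N(f_w)\le N$, and also $\Ec[f_w]\le4\varepsilon$. So the gates of $w$ support excess risk $O(\varepsilon^{3/2})$.
\end{enumerate}
\end{remark}

\subsection{Probabilistic bound and the two-thirds law}\label{sec:prob}

Consider the following version of the two-phase procedure. Let
$$
\lambda=\frac{12\tau^2(d+1)}{n}\,\ln\frac{en}{d+1}.
$$
\begin{description}
\item[First phase.] Choose $\hat w\in\Wc$ minimizing $\mathcal R_{S_n}[f_w]+\lambda\,2^{N(f_w)}$ to within $\tau^2/n$.
\item[Second phase.] Choose $\hat g\in\Gc_{\hat w}$ minimizing $\mathcal R_{S\setminus S_n}[g]$ to within $\tau^2/m$.
\end{description}
Compared with the procedure of \citet{kkb}, we penalize superfluous pieces, keep the learned regions intact, and refit on the remaining examples only. The first two changes let us handle every target, and Section~\ref{sec:exact} drops them.

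\begin{theorem}\label{thm:upper}
Let $\eta\in(0,1)$. There are $C_1=C_1(\eta,\tau,N,\mu,\kappa,\theta,\gamma,|a^*|)$ and $C_2=C_2(\eta,N,\mu,\kappa)$ such that the following holds for all $d$ and all $n\ge C_1d$.
\begin{enumerate}[label=(\roman*)]
\item With probability at least $1-\eta$, we have $N(f_{\hat w})=N$ and $\Ec[f_{\hat w}]\le C_2\tau^2d/n$.
\item If $m\ge2n$, then with probability at least $1-\eta$,
$$
\Ec[\hat g]\le C_2\left(\frac{\tau^2d}{m}+\Big(\frac{\tau^2d}{n}\Big)^{3/2}\right).
$$
\end{enumerate}
\end{theorem}

The architecture enters only through the repair radius in $C_1$. In cases (ii) and (iii) of Proposition~\ref{prop:repair}, the size of the network does not enter at all, and the network may be large enough to memorize $S$.

We can now answer Problem 1. Define the \textit{optimal risk} of a family of learners as the infimum of those $\varepsilon$ for which some learner in the family achieves excess risk at most $\varepsilon$, with probability at least $1/2$, on each target in $\Tc_\varphi$.

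\begin{corollary}[two-thirds law]\label{cor:law}
Fix $\tau>0$, $K\ge2$, and an architecture with a dense input layer that computes a non-affine function $\varphi$ on $\RR^{d_0}$. Let $x\sim\mathcal N(0,I_d)$. There is $C$ such that, for $d\ge C$ and $Cd\le n\le m/2$, the optimal risk of unrestricted learners is $\Theta(d/m)$, and that of two-stage learners with $n$ feature examples and $d^K$ features is
$$
\Theta\!\left(\frac dm+\Big(\frac dn\Big)^{3/2}\right).
$$
The two-phase procedure attains the latter rate with either standard choice of $\Vc$. The constants do not depend on $d,n,m$. Hence the two optimal risks have the same order if and only if $n\gtrsim d^{1/3}m^{2/3}$.
\end{corollary}

In terms of $\alpha=n/m$, the critical fraction is $(d/m)^{1/3}$, the cube root of the end-to-end excess risk. It tends to zero, although the number of examples that the gates need tends to infinity.

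\subsection{The exact price of freezing}\label{sec:exact}

We now fix the dimension and identify the constants for ordinary least squares. Assume that $\Omega=\RR^d$, and that each edge weight is either a fixed number or a coordinate of a free parameter vector $w$. Given a compact set $\Wc$, define
$$
\hat w_n\in\arg\min_{w\in\Wc}\mathcal R_{S_n}[f_w],
\qquad
w'\in\arg\min_{w\in\Wc}\mathcal R_{S\setminus S_n}[f_{\hat w_n,\bar w}].
$$
The two-phase model is $\hat g=f_{\hat w_n,\bar w'}$, and the end-to-end model is $\hat f=f_{\hat w_m}$.

For $b\in\RR^{N(d+1)}$, let $g^*_b=\sum_i\one_{R_i^*}\ell_{b_i}$ and $|b|_*=\|g_b^*\|$. This is a Euclidean norm. Let $L_{ij}=\ell_{a_i^*-a_j^*}$. Let $F_{ij}$ be the set of points of $\{L_{ij}=0\}$ near which $f^*$ equals $\ell_{a_i^*}$ on one side and $\ell_{a_j^*}$ on the other. With $dA$ denoting surface measure, and omitting empty $F_{ij}$, define
\begin{equation}\label{eq:psi}
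\Psi(b)=\sum_{i<j}\frac{1}{3|\nabla L_{ij}|}\int_{F_{ij}}|\ell_{b_i-b_j}(x)|^3\,p(x)\,dA(x).
\end{equation}

\begin{theorem}\label{thm:exact}
For Lebesgue-almost every $w^*$ for which $f^*=f_{w^*}$ is not affine, there is a compact neighborhood $\Wc$ of $w^*$ with the following properties. The tuples of pieces of the networks in $\Wc$ form a smooth manifold near $a^*$. Let $T$ be its tangent space at $a^*$ and $r=\dim T$. If $n\to\infty$ and $n/m\to0$, there are random vectors $Z_n\in T$ such that
\begin{align}
\Ec[\hat g]-\Ec[\hat f]&=\tau^3n^{-3/2}\,\Psi(Z_n)+o_P(m^{-1}+n^{-3/2}),\label{eq:ex1}\\
\|\hat g-\hat f\|^2&=\tau^3n^{-3/2}\,\Psi(Z_n)+o_P(m^{-1}+n^{-3/2}),\label{eq:ex2}\\
\|f_{w'}-\hat f\|^2&=O_P(n^{-2})+o_P(m^{-1}).\label{eq:ex3}
\end{align}
The pair $(m\,\Ec[\hat f],Z_n)$ converges in law to an independent pair $(\tau^2\chi_r^2,Z)$, where $Z$ is standard normal in $(T,|\cdot|_*)$. If $x$ enters the network only through weighted sums that each have their own free bias, then $\Psi(Z)>0$ almost surely.
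\end{theorem}

Under this last condition, \eqref{eq:ex1} gives the following limits in law:
$$
\frac{\Ec[\hat g]}{\Ec[\hat f]}\ \longrightarrow\
\begin{cases}
1&\text{if } n/m^{2/3}\to\infty,\\[2pt]
1+\tau c^{-3/2}\,\Psi(Z)/\chi_r^2&\text{if } n/m^{2/3}\to c\in(0,\infty),\\[2pt]
\infty&\text{if } n/m^{2/3}\to0.
\end{cases}
$$
By \eqref{eq:ex2}, the end-to-end network agrees to first order with a model whose gates have seen a vanishing fraction of the data. In this setting, this is a precise form of the conjecture of \citet{kkb} that the dependence of the gates on the full dataset is benign.

Equation~\eqref{eq:ex3} explains why the exponent differs from Le Cam's. The refitted weights are already efficient once $n\gg m^{1/2}$, provided that the gates are recomputed from them. Between $m^{1/2}$ and $m^{2/3}$, the entire first-order loss comes from predicting with the old gates. Recomputing the gates leaves the span of the learned features, so this is consistent with Theorem~\ref{thm:lower}.

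\section{Discussions and open problems}

The exponent $2/3$ comes from the kinks of the target. It is the same for a single neuron and for a deep network with pooling and skip connections, and no polynomial number of features improves it.

Our results have several limitations. They concern regression with a target in the model and log-concave inputs, so they do not by themselves account for experiments in image classification. The constants depend on the number and conditioning of the pieces of the target, and can be very large for a deep target. Theorem~\ref{thm:freeze} applies to gates from any optimizer, but Theorems~\ref{thm:upper} and~\ref{thm:exact} concern empirical minimizers, the latter within a neighborhood of $w^*$. We make no claim about the cost of finding them. Remark~\ref{rem:pieces}(i) suggests that the optimizer matters.

\vspace{6pt}
\noindent\textbf{Open Problem 2.} Determine whether gradient descent on an over-parameterized network produces gates that obey the two-thirds law without an explicit reduction of the number of pieces.

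\vspace{6pt}
\noindent\textbf{Open Problem 3.} Find the critical number of feature examples when the number of pieces that can be resolved grows with $m$.

\appendix
\numberwithin{equation}{section}
\section{Appendix: Proofs}

All learners and minimizers are taken to be measurable. We write $\PP_n$, $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ for the empirical mean, norm and inner product on $S_n$. A subscript $I$ refers in the same way to the examples with indices in $I$. We use the following standard facts; see \citet{hdp} for (F2)--(F4).

\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item Orthogonal projections of $x$ are log-concave with mean zero and identity covariance. Every such density on $\RR^k$ is at most $C_ke^{-c_k|z|}$, with constants depending only on $k$ \citep{ks}.
\item (Sudakov--Fernique.) If the increments of one centered Gaussian process have variances no larger than those of another, then its expected supremum is no larger.
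\item Half-spaces cut out at most $(en/(d+1))^{d+1}$ subsets of $n\ge d+1$ points. Over all intersections $B$ of two half-spaces, $\EE\sup_B|\PP_n(B)-\PP(B)|\le C\sqrt{d/n}$.
\item An $L$-Lipschitz function of a uniform unit vector in $\RR^k$ exceeds its mean by $h$ with probability at most $2e^{-ckh^2/L^2}$.
\item $\PP(\chi_k^2>2k+3h)\le e^{-h}$ for $h>0$ \citep{lm}.
\item For probability measures $P,P_0$ and an event $E$, we have $P(E)\ln(1/P_0(E))\le\mathrm{KL}(P\|P_0)+\ln2$. This is the data-processing form of Fano's inequality.
\end{enumerate}

\begin{lemma}\label{lem:lc}
There are universal $c,C>0$ such that, for all $a\ne0$, all $b$, all $h>0$ and all events $E$,
\begin{enumerate}[label=(\alph*)]
\item $\PP(|\ell_a|\le h|a|)\le Ch$;
\item $\EE[\ell_a^2\one_E]\ge c\,\PP(E)^3|a|^2$;
\item $\EE[\ell_a^2\one\{|\ell_a|\le|\ell_b|\}]\le C|b|^3/|a|$.
\end{enumerate}
\end{lemma}

\begin{proof}
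By scaling, assume $|a|=1$. Choose orthonormal coordinates $z=(z_1,z_2)$ on a plane containing the slopes of $\ell_a$ and $\ell_b$, such that $\ell_a=a_1z_1+a_0$. Put $\rho=(1+|z|^2)^{1/2}$, so that $|\ell_b|\le|b|\rho$.

For $R\ge1$ and $u>0$, the set $\{|z_1|\le R:|a_1z_1+a_0|\le u\}$ has length at most $8Ru$. This is clear if $u\ge1/4$. Otherwise, if the set is nonempty, then $1\le|a_0|+|a_1|\le1/4+2R|a_1|$, and the length is at most $2u/|a_1|\le6Ru$. Hence the part of $\{|\ell_a|\le h\rho\}$ in the shell $R-1\le\rho<R$ has area at most $16hR^3$. Summing over integers $R\ge2$ and using (F1),
$$
\EE\big[\rho^2\one\{|\ell_a|\le h\rho\}\big]\le Ch .
$$
This gives (a), and it gives (c) with $h=|b|$. For (b), take $h=\PP(E)/(2C)$ in (a). Then $|\ell_a|>h$ on a subset of $E$ of probability at least $\PP(E)/2$.
\end{proof}

The next lemma is known \citep{ov}; we include its short proof.

\begin{lemma}\label{lem:maxmin}
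Let $f$ be continuous on $\Omega$ and equal at each point to one of $\ell_{a_1},\dots,\ell_{a_k}$. Then $f=\Lambda_a$ on $\Omega$ for some formula $\Lambda$.
\end{lemma}

\begin{proof}
Let $J(x)=\{j:\ell_{a_j}(x)\ge f(x)\}$ and $\mathcal J=\{J(x):x\in\Omega\}$. Since $\min_{j\in J(x')}\ell_{a_j}(x')=f(x')$, it suffices to find, for any $x\neq x'$, some $j\in J(x)$ with $\ell_{a_j}(x')\le f(x')$. Parameterize the segment from $x$ to $x'$ by $[0,1]$. Subtract the chord of $f$ from all the functions, so that $f(0)=f(1)=0$. On this segment, $f$ follows one of the given lines between consecutive points of a finite set. If its slope just after $0$ is nonpositive, take the line that it follows there. Otherwise, take the line that it follows just before its first positive zero. In both cases the line vanishes in $[0,1]$ and has nonpositive slope, as required.
\end{proof}

Maxima and minima are nonexpansive, so every formula satisfies
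\begin{equation}\label{eq:lip}
|\Lambda_a(x)-\Lambda_b(x)|\le\max_l|\ell_{a_l-b_l}(x)|,
\qquad\text{and hence}\qquad
\|\Lambda_a-\Lambda_b\|\le|a-b| .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
\underline{A family of targets.} Consider the hyperplanes on which two distinct pieces of $\varphi$ agree. The function $\varphi$ is affine on each chamber of this arrangement. Since $\varphi$ is not affine, two chambers sharing a facet carry different pieces. Rotating $\RR^{d_0}$ does not change $\Tc_\varphi$. We may thus assume that, on an open cube around some point $z^0$,
$$
\varphi(z)=\text{an affine function}+\beta\,(z_1-z_1^0)_+,\qquad\beta\ne0 .
$$
Write $x=(z,x')$ with $z\in\RR^{d_0}$ and $x'\in\RR^{d'}$, where $d'=d-d_0$. For a unit vector $u\in\RR^{d'}$ and an angle $\omega>0$, let
$$
f^u(x)=\varphi(z_1\cos\omega+u^\top x'\sin\omega,\ z_2,\dots,z_{d_0})\in\Tc_\varphi ,
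$$
and let $f^0(x)=\varphi(z)$. If $L$ is the Lipschitz constant of $\varphi$, then $\|f^u-f^0\|\le L\omega$.

\underline{Hermite components.} Let $h_k$ be the orthonormal Hermite polynomial of degree $k\ge1$. Let $\Pi$ be the orthogonal projection of $L^2$ onto the functions of Hermite degree exactly $k$ in $x'$, with arbitrary dependence on $z$. With $G\sim\mathcal N(0,1)$,
$$
\Pi f^u=\psi_k(z)\,h_k(u^\top x'),\qquad
\psi_k(z)=\EE_G\big[\varphi(z_1\cos\omega+G\sin\omega,z_2,\dots,z_{d_0})\,h_k(G)\big].
$$
We claim that there are $c_0,\omega_0>0$, depending only on $\varphi$ and $k$, such that for $\omega\le\omega_0$,
\begin{equation}\label{eq:herm}
\|\psi_1\|^2\ge c_0\omega^2,\qquad\|\psi_k\|^2\ge c_0\omega^3\quad(k\ge2).
\end{equation}
As $\omega\to0$, Gaussian integration by parts gives $\psi_1/\sin\omega\to\partial_1\varphi$ almost everywhere. The limit is nonzero in $L^2$ because $\beta\ne0$, so Fatou's lemma gives the first bound.

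For $k\ge2$, keep $z_2,\dots,z_{d_0}$ in the cube and substitute $z_1=(z_1^0+t\sin\omega)/\cos\omega$. The polynomial $h_k$ is orthogonal to affine functions and $\varphi$ is Lipschitz. Dominated convergence therefore gives, for each $t\in\RR$,
$$
\psi_k(z)/\sin\omega\ \to\ \beta\,\EE[(t+G)_+h_k(G)] .
$$
The second derivative of this expectation in $t$ is $h_k(-t)e^{-t^2/2}/\sqrt{2\pi}$, so the limit is not identically zero. Since $dz_1=\tan\omega\,dt$, Fatou's lemma gives the second bound.

\underline{A fixed space misses most targets.} Fix a space $V$ with $\dim V\le D$, and suppose that
\begin{equation}\label{eq:Dk}
D\,(k/d')^k\le1/256 .
\end{equation}
Let $e_u=\Pi f^u/\|\psi_k\|$, so that $\langle e_u,e_{u'}\rangle=(u^\top u')^k$. Let $\Pi'$ be the orthogonal projection onto $\Pi V$, and put $F_V(u)=\|\Pi'e_u\|$. Then
\begin{equation}\label{eq:dist}
\inf_{g\in V}\|g-f^u\|^2\ge\|\psi_k\|^2\,\big(1-F_V(u)^2\big).
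\end{equation}
Let $u,u'$ be independent and uniform on the sphere, and let $M=\EE[e_u\otimes e_u]$. Then
$$
\|M\|_{\mathrm{HS}}^2=\EE(u^\top u')^{2k}=\frac{1\cdot3\cdots(2k-1)}{d'(d'+2)\cdots(d'+2k-2)}\le(k/d')^k .
$$
Hence $\EE F_V^2=\operatorname{tr}(\Pi'M)\le\sqrt D\,\|M\|_{\mathrm{HS}}\le1/16$. Also $F_V$ is $\sqrt k$-Lipschitz, because $\|e_u-e_{u'}\|^2=2(1-(u^\top u')^k)\le k|u-u'|^2$. By (F4), for a universal $c>0$,
\begin{equation}\label{eq:rare}
\PP_u\big(F_V(u)>1/2\big)\le2e^{-cd'/k}.
\end{equation}

\underline{A learned space misses most targets.} Let $P$ be the joint law of a uniform $u$ and everything that the first stage sees, when the target is $f^u$. Let $P_0$ be the corresponding law when the target is $f^0$. Under $P_0$, the space $V$ is independent of $u$, so \eqref{eq:rare} bounds the $P_0$-probability of $E=\{F_V(u)>1/2\}$. Only $n$ labels distinguish the two laws, so $\mathrm{KL}(P\|P_0)\le nL^2\omega^2/(2\tau^2)$.

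Take $\omega^2=c_1\tau^2d/n$ with $c_1=c_1(\varphi,k)$ small. For $d\ge C$ and $n\ge C\tau^2d$, we have $\omega\le\omega_0$, and (F6) gives $P(E)\le1/4$. Thus for some $u$, with probability at least $3/4$, every element of $V$ has excess risk at least $\frac34\|\psi_k\|^2$ by \eqref{eq:dist}.

For (ii), take $k=\lceil K\rceil+1$. Then \eqref{eq:Dk} holds for large $d$, and \eqref{eq:herm} gives the result. For (i), apply the same argument with $n=m$, $k=1$, $D=1$, and $V$ the span of the learner's output.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:repair}}

\begin{proof}
A \textit{type} is a map $\iota$ from a set $\Sigma$ of configurations onto $\{1,\dots,N\}$. For each type, let
$$
U_\iota=\{b:\ \text{there is }v\in\Vc\text{ with }A_sv=b_{\iota(s)}\text{ for all }s\in\Sigma\}.
$$
There are finitely many types. Let $\gamma$ be the least positive value among the distances from $a^*$ to the sets $U_\iota$, or $\infty$ if there is none.

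Suppose that $f_w$ has pieces $a=(a_1,\dots,a_N)$ with $|a-a^*|<\gamma$. Let $\Sigma$ be the set of configurations of positive probability under $w$. For $s\in\Sigma$, the vector $A_s\bar w$ is a piece, say $a_{\iota(s)}$. Every piece arises in this way, because affine functions that agree on a set of positive probability are equal. So $\iota$ is a type, and $a\in U_\iota$ by taking $v=\bar w$. The distance from $a^*$ to $U_\iota$ is then less than $\gamma$, and is therefore zero.

If $b\in U_\iota$ with witness $v$, then $f_{w,v}=g_b$ almost everywhere, so $g_b\in\Gc_w$. Since $\|g_b-g_{a^*}\|\le|b-a^*|$, this shows that $\gamma$ is a repair radius.

(i) The list of types does not depend on $d$. Apply a linear map $M$ to every input weight vector. For free path weights, apply it to each block of path weights that differ only in the input coordinate. This applies $M$ to the slope of each $A_sv$ and leaves the intercept unchanged. It therefore maps the set $U_\iota$ for one input dimension into the set $U_\iota$ for another. The maps $Q$ and $Q^\top$ are contractions that exchange the slopes of $\varphi(Qx)$ and those of $\varphi$. So all the distances defining $\gamma$ equal those for $\varphi$ in dimension $d_0$.

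(ii) The frozen-gate models are $c+\sum_j\one_{H_j}\ell_{v_j}$, where $H_j$ is the set on which unit $j$ is active and $c,v_j$ are arbitrary. Group the units whose boundary hyperplanes meet $\Omega$ according to this hyperplane. If the sum over a group is not affine, then $f_w$ bends across its hyperplane, which must be one of the at most $\binom N2$ hyperplanes $\{\ell_{a_i}=\ell_{a_j}\}$. Such a group can be expressed with at most two of its gates, one for each orientation.

All remaining units sum to an affine function on $\Omega$. If this function is nonzero, then either some unit is active on all of $\Omega$, or two units have complementary gates. These one or two gates can express every affine function. Hence $f_w$ is a frozen-gate model that uses at most $N^2+2$ of its gates. Repeat the general argument with configurations of these gates only, giving the other units weight zero. The resulting finite list of sets $U_\iota$ does not depend on the width.

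(iii) For every subset of the hidden units and every coordinate of $\tx$, there is a path from that coordinate through exactly that subset. Products of gates over subsets span all functions of the configuration. So $v\mapsto(A_sv)_s$ is onto, and every $U_\iota$ is the whole space.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:freeze}}\label{app:freeze}

\begin{proof}
Let $\delta=\|f_w-f^*\|$ and $k=N(f_w)$.

\underline{Matching the pieces.} For each $i$, some piece $a_i$ of $f_w$ has a region $R_i$ with $\PP(R_i\cap R_i^*)\ge\mu/k$. On this intersection $f_w-f^*=\ell_{a_i-a_i^*}$. Lemma~\ref{lem:lc}(b) gives, for any $k$,
\begin{equation}\label{eq:match}
|a_i-a_i^*|\le C(k/\mu)^{3/2}\delta .
\end{equation}
When the right side is less than $\kappa/2$, the vectors $a_i$ are distinct, and so $k\ge N$. Now use $k\le N$ and $\delta\le\delta_0$. If the constant in $\delta_0$ is small enough, both $\delta$ and $|a-a^*|$ are at most $\frac14\min\{\kappa,\theta,\gamma\}$. Thus $a_1,\dots,a_N$ are exactly the pieces of $f_w$, and $\PP(R_i)\ge\mu/N$.

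\underline{Matching the formula.} By Lemma~\ref{lem:maxmin}, $f_w=\Lambda_a$ for some formula. By \eqref{eq:lip},
$$
\EE|\Lambda_{a^*}-f^*|\le|a-a^*|+\delta<\theta .
$$
So $\Lambda$ is valid. Applying \eqref{eq:lip} again, $|f_w-f^*|\le\max_l|\ell_{a_l-a_l^*}|$ at every point of $\Omega$.

\underline{Repairing the pieces.} Since $|a-a^*|<\gamma$, it suffices to bound $\Ec[g_{a^*}]$. Almost everywhere on $R_i\cap R_j^*$, we have $g_{a^*}-f^*=L_{ij}=\ell_{a_i^*-a_j^*}$, which vanishes if $i=j$. On the same set,
\begin{equation}\label{eq:wedge}
|L_{ij}|\le|\ell_{a_i^*-a_i}|+|f_w-f^*|\le2\max_l|\ell_{a_l-a_l^*}| .
\end{equation}
By Lemma~\ref{lem:lc}(c) and \eqref{eq:match},
\[
\Ec[g_{a^*}]\le\sum_{i\ne j}\sum_l\EE\big[L_{ij}^2\one\{|L_{ij}|\le2|\ell_{a_l-a_l^*}|\}\big]
\le\frac{CN^3}{\kappa}\Big(\frac N\mu\Big)^{9/2}\delta^3 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

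\begin{proof}
In this proof, $c$ and $C$ depend only on $\eta,N,\mu,\kappa$. We discard fewer than ten events, each of probability at most $\eta/10$ when $C_1$ is large enough. Let $f=f_{\hat w}$ and $\Delta=\|f-f^*\|_n$.

\underline{Step 1: no superfluous pieces.} Let $h=(d+1)\ln(en/(d+1))$, so that $h\ge\max\{d+1,\ln n\}$ and $h\ge3$. A network with $k$ pieces is one of at most $2^{2^k}$ formulas in these pieces. The formula and the $\binom k2$ pairwise comparisons of the pieces at a sample point determine a piece that attains the value there. By (F3), the vectors of sample values of all such networks lie in a union of $M_k$ subspaces of dimension at most $k(d+1)$, where $\ln M_k\le2^k+\binom k2h$. These subspaces depend only on the inputs.

Add the vector of values of $f^*$ to each subspace. Apply (F5) to the projection of the noise onto it, with failure probability $e^{-k}/(nM_k)$. Since
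$$
2(kh+1)+3\Big(2^k+\tbinom k2h+k+h\Big)\le5\cdot2^kh ,
$$
with probability at least $1-1/n$ we have, for all $k$ and all networks with $k$ pieces,
$$
\langle\xi,f_w-f^*\rangle_n\le\varepsilon_k\|f_w-f^*\|_n,\qquad\varepsilon_k^2=\tfrac5{12}2^k\lambda .
$$
Take $k=N(f)$ and compare $\hat w$ with $w^*$. Since $\tau^2/n\le\lambda/36$,
$$
\Delta^2+2^k\lambda\le2\varepsilon_k\Delta+2^N\lambda+\lambda/36 .
$$
Using $2\varepsilon_k\Delta-\Delta^2\le\varepsilon_k^2$, we obtain $\frac7{12}2^k\le2^N+\frac1{36}$, and so $k\le N$. The same display then gives $\Delta^2\le4\cdot2^N\lambda$. Thus $\Delta$ is as small as we wish when $C_1$ is large.

\underline{Step 2: empirical matching.} Let $p_0=\mu/(2N)$. We may assume the following three properties.
\begin{enumerate}[label=(\alph*)]
\item $\PP_n(R_i^*)\ge\mu/2$ for all $i$, and $\PP_n|\Lambda_{a^*}-f^*|\ge\theta/2$ for every formula that is not valid. This follows from Chebyshev's inequality, since $\|\Lambda_{a^*}-f^*\|\le2|a^*|$.
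\item $\PP_n|\ell_b|\le(30/\eta)|b|$ for all $b$. Indeed, symmetrization and contraction give $\EE\sup_{|b|\le1}\PP_n|\ell_b|\le1+2\sqrt{(d+1)/n}\le3$, and Markov's inequality applies.
\item $\frac1n\sum_{t\in J}\ell_b(x_t)^2\ge c|b|^2$ for all $b$ and all sets $J$ of at least $p_0n$ sample points. Indeed, by Lemma~\ref{lem:lc}(a) there is $h_0>0$, depending only on $p_0$, such that every slab $\{|\ell_b|\le h_0|b|\}$ with $b\ne0$ has probability at most $p_0/4$. By (F3), each such slab contains at most $p_0n/2$ sample points.
\end{enumerate}
By (a) and $k\le N$, for each $i$ some piece $a_i$ of $f$ has at least $p_0n$ sample points in the intersection of its region with $R_i^*$. By (c),
\begin{equation}\label{eq:curv}
|a-a^*|\le C\Delta .
\end{equation}
Since $\Delta$ is small, the $a_i$ are distinct. Hence $N(f)=N$ and $f=\Lambda_a$ for some formula. By (b) and \eqref{eq:lip}, $\PP_n|\Lambda_{a^*}-f^*|\le C\Delta<\theta/2$. So $\Lambda$ is valid by (a).

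\underline{Step 3: the rate of the first phase.} The penalties of $f$ and $f^*$ are now equal. For each formula, let $G_\Lambda(b)=\sum_{t\le n}\xi_t(\Lambda_b-\Lambda_{a^*})(x_t)$. Comparing $\hat w$ with $w^*$ and using \eqref{eq:curv},
\begin{equation}\label{eq:basic}
cn|a-a^*|^2\le n\Delta^2\le2G_\Lambda(a)+\tau^2 .
\end{equation}
Condition on the inputs. By \eqref{eq:lip}, the increments of $G_\Lambda$ have variances no larger than those of $\sum_{t,l}\xi_{tl}\,\ell_{b_l-a_l^*}(x_t)$, where the $\xi_{tl}$ are independent $\mathcal N(0,\tau^2)$ variables. Applying (F2) and then averaging over the inputs,
$$
\EE\sup_{|b-a^*|\le\rho}G_\Lambda(b)\le\rho\tau\sqrt{nN(d+1)} .
$$
Let $\rho_j=2^jM\tau\sqrt{d/n}$ for $j\ge0$, with $M$ large. If $\rho_j<|a-a^*|\le\rho_{j+1}$, then \eqref{eq:basic} forces the supremum at radius $\rho_{j+1}$ to be at least $cn\rho_j^2/4$ for some formula. Each supremum is nonnegative. By Markov's inequality and a union bound over formulas, this has probability at most $C/(2^jM)$. Summing over $j$ and choosing $M$ large gives $\|f-f^*\|\le|a-a^*|\le M\tau\sqrt{d/n}$. This proves (i).

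\underline{Step 4: the second phase.} Condition on a first phase satisfying (i). For large $C_1$, Appendix~\ref{app:freeze} applies to $\hat w$. Its regions satisfy $\PP(R_i)\ge2p_0$, and $\Ec[g_{a^*}]\le C(\tau^2d/n)^{3/2}$. Moreover, $a^*$ is a limit of vectors $b$ with $g_b\in\Gc_{\hat w}$.

Let $I=\{n+1,\dots,m\}$, so that $|I|\ge\max\{n,m/2\}$. Almost surely, none of these inputs lies in two regions or has a configuration of probability zero. We may assume that each $R_i$ contains at least $p_0|I|$ of them and that (c) holds for them. Then, for all $b$,
\begin{equation}\label{eq:iso}
\|g_b\|_I^2\ge c|b|^2\ge c\|g_b\|^2 .
\end{equation}
The empirical risk of $\hat g$ is at most that of $g_{a^*}$ plus $\tau^2/m$. With $g=\hat g-g_{a^*}$, this reads
$$
\|g\|_I^2\le2\langle\xi+f^*-g_{a^*},g\rangle_I+\tau^2/m .
$$
Let $\Pi$ project onto the sample values of the functions $g_b$, a space of dimension at most $N(d+1)$ that contains those of $g$. Then
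$$
\|g\|_I\le2\|\Pi\xi\|_I+2\|f^*-g_{a^*}\|_I+\tau/\sqrt m .
$$
We have $\EE\|\Pi\xi\|_I^2\le\tau^2N(d+1)/|I|$ and $\EE\|f^*-g_{a^*}\|_I^2=\Ec[g_{a^*}]$. Markov's inequality, \eqref{eq:iso} and the triangle inequality prove (ii).
\end{proof}

\subsection{Proof of Corollary~\ref{cor:law}}

\begin{proof}
The architecture represents every target in $\Tc_\varphi$. For Gaussian inputs, $N,\mu,\kappa,\theta$ and $|a^*|$ depend only on $\varphi$. By Proposition~\ref{prop:repair}(i), $\gamma$ can be chosen independently of $d$ and $Q$. Theorem~\ref{thm:upper}(i) with $n=m$ gives the unrestricted upper bound, and Theorem~\ref{thm:upper}(ii) gives the two-stage upper bound. Here the frozen-gate models span a space of dimension at most $N_0(d+1)$, which is at most $d^2$ for large $d$. The larger of the two bounds in Theorem~\ref{thm:lower} gives the two-stage lower bound, and Theorem~\ref{thm:lower}(i) gives the unrestricted one.
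\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

\begin{proof}
Constants may now depend on $d$, $p$, $\tau$, the architecture and $w^*$.

\underline{Step 1: the local model.} Each map $q_s(w)=A_s\bar w$ is polynomial. Exclude the zero sets of finitely many nonzero polynomials. We may then assume that any equality of two of the $q_s$, or collinearity of three, that holds at $w^*$ holds identically. We may also assume that every subfamily of the $q_s$ has constant Jacobian rank near $w^*$.

A configuration has positive probability exactly when its cell, a convex polyhedron, has nonempty interior. By the Tarski--Seidenberg theorem, the sets $\{w:N(f_w)=k\}$ are therefore semialgebraic. Their boundaries are null, so we may assume that $N(f_w)=N$ near $w^*$.

Write $a_i^*=q_i(w^*)$, where each $q_i$ is one of the $q_s$, and put $q=(q_1,\dots,q_N)$. As $w\to w^*$, we have $f_w\to f^*$ in $L^2$. By Appendix~\ref{app:freeze}, $f_w=\Lambda_a$ with $\Lambda$ valid and $a\to a^*$. If $s$ has positive probability under $w$, then $q_s(w)=a_i$ for some $i$. For $w$ close to $w^*$, this forces $q_s(w^*)=q_i(w^*)$, and hence $q_s\equiv q_i$.

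Thus we can choose a compact neighborhood $\Wc$ such that, for all $w,w''\in\Wc$,
$$
f_w=\Lambda_{q(w)}\ \text{ for some valid }\Lambda,
\qquad
f_{w,\bar w''}=g_{q(w'')}\ \text{ almost everywhere},
$$
where $g$ uses the regions of $f_w$ and the exceptional set does not depend on $w''$. By the constant rank theorem, we can also arrange that $q(\Wc)$ is a compact neighborhood of $a^*$ in an embedded smooth manifold. Let $\Pi$ be the projection onto its tangent space $T$, orthogonal for $|\cdot|_*$.

As $\rho\to0$, the sets $(q(\Wc)-a^*)/\rho$ converge to $T$ on bounded sets. This gives the following fact.
\begin{quote}
$(\star)$ Let $\rho\to0$, and let $\zeta$ and $\hat\beta\in q(\Wc)-a^*$ be $O_P(\rho)$. Suppose that $\hat\beta$ minimizes over $q(\Wc)-a^*$ a function equal to $|\beta|_*^2-2\langle\zeta,\beta\rangle_*+o_P(\rho^2)$, uniformly on $|\beta|\le M\rho$ for each fixed $M$. Then $\hat\beta=\Pi\zeta+o_P(\rho)$.
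\end{quote}
Indeed, compare $\hat\beta$ with a point of $q(\Wc)-a^*$ within $o_P(\rho)$ of $\Pi\zeta$. Since $\hat\beta$ is within $o_P(\rho)$ of $T$, the Pythagorean identity gives the claim.

\underline{Step 2: ordinary training.} Let
$$
B_\epsilon=\{x:|L_{ij}(x)|\le2\epsilon|\tx|\text{ for some }i\ne j\}.
$$
The shell argument of Lemma~\ref{lem:lc}, carried out in $\RR^d$, gives
\begin{equation}\label{eq:B}
\EE[|\tx|^2\one_{B_\epsilon}]\le C\epsilon .
\end{equation}
If $|a-a^*|\le\epsilon$ and $x\notin B_\epsilon$, then the numbers $\ell_{a_i}(x)$ are in the same strict order as the numbers $\ell_{a_i^*}(x)$. A valid formula then selects the same index for both. So, on the ball $|a-a^*|\le\epsilon$, the remainder $\Lambda_a-g_a^*$ vanishes outside $B_\epsilon$. For almost every $x$, it also vanishes at $a=a^*$ and is $2|\tx|$-Lipschitz in $a$. By \eqref{eq:B}, its $L^2$ norm is $O(\epsilon^{3/2})$.

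Take $\epsilon=M/\sqrt n$. By \eqref{eq:B} and (F2), with suprema over this ball,
$$
\EE\sup_a\sum_{t\le n}(\Lambda_a-g_a^*)^2(x_t)\le Cn\epsilon^3\to0,
\qquad
\EE\sup_a\Big|\sum_{t\le n}\xi_t(\Lambda_a-g_a^*)(x_t)\Big|\le C\sqrt{n\epsilon^3}\to0 .
$$
For an index set $I$, define $\zeta_I$ by $\langle\zeta_I,\beta\rangle_*=\langle\xi,g_\beta^*\rangle_I$ for all $\beta$. Write $\zeta_n$ when $I=\{1,\dots,n\}$. By the central limit theorem, $\sqrt{|I|}\,\zeta_I/\tau$ is asymptotically standard normal for $|\cdot|_*$. There are finitely many formulas. The last display and the law of large numbers therefore give, with $\beta=q(w)-a^*$,
$$
\mathcal R_{S_n}[f_w]-\mathcal R_{S_n}[f^*]=|\beta|_*^2-2\langle\zeta_n,\beta\rangle_*+o_P(1/n),
$$
uniformly over $w\in\Wc$ with $|\beta|\le M/\sqrt n$.

The penalty of Section~\ref{sec:prob} is constant on $\Wc$. So Theorem~\ref{thm:upper}(i) and \eqref{eq:match} give $q(\hat w_n)-a^*=O_P(n^{-1/2})$. Put $Z_n=\sqrt n\,\Pi\zeta_n/\tau$. By $(\star)$,
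\begin{equation}\label{eq:first}
q(\hat w_n)-a^*=\tau n^{-1/2}Z_n+o_P(n^{-1/2}).
\end{equation}
From now on let $I=\{n+1,\dots,m\}$. Since $n/m\to0$, we have $\zeta_m=\zeta_I+o_P(m^{-1/2})$. Applying \eqref{eq:first} with $m$ in place of $n$ gives, in $L^2$,
\begin{equation}\label{eq:end}
\hat f-f^*=g^*_{\Pi\zeta_I}+o_P(m^{-1/2}).
\end{equation}
The vectors $\zeta_I$ and $Z_n$ are independent, which proves the stated joint limit.

\underline{Step 3: the second phase.} Let $\epsilon=|q(\hat w_n)-a^*|=O_P(n^{-1/2})$. Let $g_b$ use the regions of $f_{\hat w_n}$, and put $e=g_{a^*}-f^*$. By Step 2 and \eqref{eq:wedge}, almost everywhere,
\begin{equation}\label{eq:small}
|g_\beta-g^*_\beta|\le2|\beta||\tx|\one_{B_\epsilon},
\qquad
|e|\le2\epsilon|\tx|\one_{B_\epsilon}.
\end{equation}
The vector $\hat\beta=q(w')-a^*$ minimizes $\|g_\beta\|_I^2-2\langle\xi-e,g_\beta\rangle_I$ over $q(\Wc)-a^*$.

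Condition on $S_n$ and use \eqref{eq:B}, \eqref{eq:small} and Markov's inequality. The quadratic form $\|g_\beta\|_I^2$ equals $(1+o_P(1))|\beta|_*^2$, uniformly in $\beta$. The linear form $\langle\xi,g_\beta-g_\beta^*\rangle_I$ has norm $O_P(\sqrt{\epsilon/m})$. The linear form $\langle e,g_\beta\rangle_I$ has norm $O_P(\epsilon^2)$. So the objective is
$$
(1+o_P(1))|\beta|_*^2-2\langle\zeta,\beta\rangle_*,\qquad
\zeta=\zeta_I+o_P(m^{-1/2})+O_P(n^{-1}).
$$
Comparison with $\beta=0$ shows that $\hat\beta=O_P(m^{-1/2}+n^{-1})$. By $(\star)$,
$$
\hat\beta=\Pi\zeta_I+o_P(m^{-1/2})+O_P(n^{-1}).
$$
Since $\|f_{w'}-f^*-g^*_{\hat\beta}\|=O(|\hat\beta|^{3/2})$, this and \eqref{eq:end} prove \eqref{eq:ex3}. Also, in $L^2$,
$$
\hat g-f^*=e+g_{\hat\beta}=e+g^*_{\Pi\zeta_I}+o_P(m^{-1/2}+n^{-3/4}).
$$
By \eqref{eq:B} and \eqref{eq:small}, $\|e\|^2=O_P(n^{-3/2})$ and
$$
\langle e,g^*_{\Pi\zeta_I}\rangle=O_P(n^{-1}m^{-1/2})=o_P(m^{-1}+n^{-3/2}).
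$$
Together with \eqref{eq:end}, this shows that the left sides of \eqref{eq:ex1} and \eqref{eq:ex2} both equal $\|e\|^2+o_P(m^{-1}+n^{-3/2})$.

\underline{Step 4: the cost of the displaced kinks.} Consider any deterministic sequences $\epsilon\to0$ and $w\in\Wc$ with $(q(w)-a^*)/\epsilon\to b$. Let $R_i$ be the regions of $f_w$, and again put $e=g_{a^*}-f^*$. We show that
\begin{equation}\label{eq:limit}
\epsilon^{-3}\|e\|^2\to\Psi(b).
\end{equation}
The function $\Psi$ is continuous and homogeneous of degree three. So \eqref{eq:limit}, \eqref{eq:first} and tightness give $\|e\|^2=\tau^3n^{-3/2}(\Psi(Z_n)+o_P(1))$ in Step 3, which completes \eqref{eq:ex1} and \eqref{eq:ex2}.

We have $\|e\|^2=\sum_{i<j}\EE[L_{ij}^2\one_{E_{ij}}]$, where $E_{ij}=(R_i\cap R_j^*)\cup(R_j\cap R_i^*)$. By \eqref{eq:wedge}, $|L_{ij}|\le C\epsilon|\tx|$ on $E_{ij}$. If $L_{ij}$ is a nonzero constant, the term is exponentially small by (F1).

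Otherwise, let $H=\{L_{ij}=0\}$ and $\nu=\nabla L_{ij}/|\nabla L_{ij}|$. Substitute $x=x^0+\epsilon u\nu$ with $x^0\in H$ and $u\in\RR$:
\begin{equation}\label{eq:slab}
\epsilon^{-3}\EE[L_{ij}^2\one_{E_{ij}}]=|\nabla L_{ij}|^2\int_H\int_\RR u^2\,\one_{E_{ij}}(x)\,p(x)\,du\,dA(x^0).
\end{equation}
For small $\epsilon$, the indicator vanishes unless $|u|\le C(1+|x^0|)$. By (F1), the integrand has an integrable bound independent of $\epsilon$. The density $p$ is continuous, since it is log-concave and positive everywhere. It remains to find the limit of the indicator.

Almost every $x^0\in H$ lies on no hyperplane $\{L_{kl}=0\}$ other than $H$. Fix such a point. In a small ball around it, and for small $\epsilon$, both $f^*$ and $f_w$ use only indices in $J=\{l:\ell_{a_l^*}(x^0)=f^*(x^0)\}$. If $i,j\notin J$, the indicator is eventually zero.

Otherwise $i,j\in J$, and the vectors $a_l^*$, $l\in J$, are collinear, because all their differences define the hyperplane $H$. By Step 1, the vectors $q_l(w)$, $l\in J$, are also collinear, and they are distinct. Their affine functions therefore meet only on the hyperplane $H_w=\{\ell_{q_i(w)}=\ell_{q_j(w)}\}$. Thus, within the ball, $f_w$ uses a single index on each side of $H_w$. For small $\epsilon$, these are the indices that $f^*$ uses on the corresponding sides of $H$.

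The line $x^0+\epsilon u\nu$ meets $H_w$ at a value of $u$ that tends to $u_0=-\ell_{b_i-b_j}(x^0)/|\nabla L_{ij}|$. Hence, for $u\notin\{0,u_0\}$, the indicator tends to one if $x^0\in F_{ij}$ and $u$ lies between $0$ and $u_0$, and to zero otherwise. By dominated convergence, \eqref{eq:slab} tends to
$$
\frac13|\nabla L_{ij}|^2\int_{F_{ij}}|u_0|^3\,p\,dA ,
$$
which is the corresponding term of \eqref{eq:psi}. This proves \eqref{eq:limit}.

\underline{Step 5: positivity.} Since $f^*$ is not affine, some $F_{ij}$ has positive surface measure. Let $\nu$ be its unit normal. With free biases, the translates $f^*(x+u\nu)$ are realized along a line through $w^*$. Their pieces have derivative $b\in T$, where $\ell_{b_l}$ is the constant $\nu^\top\nabla\ell_{a_l^*}$. Then $|\ell_{b_i-b_j}|=|\nabla L_{ij}|>0$, so $\Psi(b)>0$. Finally, $\Psi^{1/3}$ is a seminorm. Its kernel in $T$ is therefore a proper subspace, which $Z$ avoids almost surely.
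\end{proof}

\end{document}
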